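# Which CAViaR Model Does the Adaptive Lasso Select? Common Factors and a Half-Life Law

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The two-step adaptive Lasso for the conditional autoregressive value at risk (CAViaR) model starts from upper bounds on two lag orders. If the regressors are lags of one risk factor and both bounds are too large, the population design is singular and the existing oracle theory does not apply. We determine what the method then selects, for fixed bounds, geometrically mixing data and a first step with a slowly growing number $n$ of lags. Let $k$ be the smaller of the two excesses in order, and $T$ the sample size. A single penalized pass can be tuned to have the oracle property if and only if the coefficients of the quantile lag polynomial have zero autocorrelation at lags $1,\dots,k$. With two or more passes and penalty levels of order between $n$ and $\sqrt T$, the method has the oracle property for the solution of an explicit linear program, provided that this solution is unique. The solution need not be the true model. For a CAViaR(1,1) model with a positive quantile lag coefficient and an unpenalized intercept, and apart from ties, the probability of correct selection then tends to one if the half-life of the quantile recursion exceeds $2k$, and to zero otherwise.

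**Keywords:** adaptive Lasso | CAViaR model | common factors | generated regressors | model selection

## 1 | Introduction

The CAViaR model of Engle and Manganelli (2004) describes a conditional quantile by a recursion in its own lags and in observed risk factors. Since the lagged quantiles are latent, direct estimation is a nonconvex problem. Xiao and Koenker (2009) avoided this difficulty for linear GARCH processes by starting from a long quantile autoregression. Cai, Fang, and Tian (2024) developed a two-step method for model selection. They insert first-step quantile estimates into a quantile regression with the adaptive Lasso penalty (Zou 2006; Wu and Liu 2009), and update the weights several times. For ARMA models, Chen and Chan (2011) had proposed a similar two-step method, and Chan, Ling, and Yau (2020) obtained further oracle results.

The theory of Cai, Fang, and Tian (2024) requires a nonsingular second-step design. When the regressors are lags of one risk factor, this holds only if at least one of the two maximal orders equals the true order. Otherwise the recursion can be multiplied by a common factor without leaving the fitted class. This is the usual situation for a user who chooses generous bounds, and it occurs in two of the three settings of their first simulation example. One may hope that the penalty removes the common factor. We ask whether it does, and which model is selected when it does not.

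Two lines of ARMA research come closest to this question. Hannan and Kavalieris (1984) showed that first-stage error can make the procedure of Hannan and Rissanen (1982) overestimate the orders; see also Hannan and Deistler (1988). The idea that this error determines the common factor in an overfitted regression belongs to that work, and our Theorem 1 is its counterpart for quantile regression. Wilms et al. (2023) use a convex penalty, chosen in advance, to single out one member of a class of equivalent vector ARMA models, and they estimate that member consistently. For the adaptive Lasso the two mechanisms interact, because first-step error creates the penalty itself. To our knowledge, the resulting selection has not been characterized for either CAViaR or ARMA models.

In this article we characterize it under the assumptions of Section 2.3. We give a necessary and sufficient condition for one pass to attain the oracle property (Theorem 2). We find the limit of the iterated method for small penalties, for cross validation, and for moderate penalties, the last two under nondegeneracy conditions on a linear program (Theorem 3). We solve that program for the CAViaR(1,1) model (Theorem 4). Finally, for every model with a quantile lag, we show that enough surplus lags make a given number of passes inconsistent, whatever common penalty level they use (Theorem 5).

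Section 2 presents the model, the procedure and the theory. Section 3 applies the results to the designs of Cai, Fang, and Tian (2024), and Section 4 concludes. Proofs are given in the appendices.

## 2 | Model Framework

### 2.1 | Model Setup

Let $\{(Y_t,X_t)\}$ be strictly stationary. The scalar risk factor $X_t$ may be exogenous or a function of $Y_t$, such as $|Y_t|$. Put $\mathcal F_t=\sigma\{(Y_s,X_s):s<t\}$ and fix $\tau\in(0,1)$. The $\tau$th quantile $q_t$ of $Y_t$ given $\mathcal F_t$ satisfies

$$b(L)q_t=\omega+a(L)X_t,\qquad a(z)=\sum_{i=1}^{p_0}a_iz^i,\qquad b(z)=\sum_{j=0}^{q_0}b_jz^j. \tag{1}$$

Here $L$ is the lag operator, $b_0=1$, and $p_0,q_0\ge1$ are the exact degrees.

The user fixes $p\ge p_0$ and $q\ge q_0$ and fits $q_t=\mathbf Z_t^\top\theta$, where

$$\mathbf Z_t=(1,X_{t-1},\dots,X_{t-p},q_{t-1},\dots,q_{t-q})^\top,\qquad \theta=(\alpha_0,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)^\top.$$

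We write $\theta_\beta=(\beta_1,\dots,\beta_q)^\top$ and call

$$k=\min(p-p_0,\ q-q_0)$$

the number of *surplus lags*.

Let $c$ be a polynomial of degree at most $k$ with $c(0)=1$. Multiplying (1) by $c(L)$ gives another representation of $q_t$. Its parameter $\theta(c)$ is defined by

$$\alpha_0=\omega c(1),\qquad \sum_{i\ge1}\alpha_iz^i=a(z)c(z),\qquad 1-\sum_{j\ge1}\beta_jz^j=b(z)c(z).$$

These parameters form a $k$-dimensional affine space $\mathcal M$. The true model is the representation of minimal order, $\theta^0=\theta(1)$.

### 2.2 | Model Selection Procedure

In the first step, $\hat q_t$ is the fitted value from the quantile regression of $Y_t$ on $1,X_{t-1},\dots,X_{t-n}$, where $n=n_T$. This is the approximation in Remark 2 of Cai, Fang, and Tian (2024), with an intercept. Both steps use $t=1,\dots,T$, and earlier observations serve as initial values.

Let $\hat{\mathbf Z}_t$ be $\mathbf Z_t$ with each $q_{t-j}$ replaced by $\hat q_{t-j}$. With $Q_\tau(v)=v\{\tau-1(v\le0)\}$, define

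$$\ell(\theta)=\sum_{t=1}^TQ_\tau(Y_t-\hat{\mathbf Z}_t^\top\theta),\qquad J(\theta\mid\vartheta)=\sum_{j\in\mathcal P}\frac{|\theta_j|}{|\vartheta_j|}.$$

We use $0/0=0$ and $x/0=\infty$ for $x>0$. The penalized set $\mathcal P$ contains either all coordinates or all but the intercept. The model selected by $\theta$ is $\mathcal A(\theta)=\{j:\theta_j\ne0\text{ or }j\notin\mathcal P\}$.

The second step follows their algorithm, whose weights have exponent one. The same reweighting appears in Candès, Wakin, and Boyd (2008).

**Algorithm:**

1. Compute a pilot estimator $\hat\theta^{(0)}$ that minimizes $\ell$.
2. In pass $r=1,2,\dots$, choose $\lambda_r>0$ and compute
$$\hat\theta^{(r)}\in\arg\min_\theta\ \big\{\ell(\theta)+\lambda_rJ(\theta\mid\hat\theta^{(r-1)})\big\}. \tag{2}$$

Any measurable choice of minimizers is allowed, and $\lambda_r$ may depend on the data. We write $x_T\ll y_T$ if $x_T/y_T\to0$ in probability. The loss is not divided by $T$, so the usual tuning range is $1\ll\lambda_r\ll\sqrt T$.

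By *cross validation* we mean the following rule. Split $\{1,\dots,T\}$ into a fixed number $K\ge2$ of nonrandom folds of asymptotically equal size. Keep $\hat q_t$ and the weights at their full-sample values. For each fold, solve (2) without that fold and evaluate the check loss on it. Then $\lambda_r$ minimizes the sum of these losses over a finite candidate set whose smallest element is $O_p(1)$.

### 2.3 | Asymptotic Theory

#### 2.3.1 | Notations and Assumptions

**Assumptions:**

**A1.** The polynomials $a$ and $b$ have no common zero. For some $\rho\in(0,1)$, $b(z)\ne0$ when $|z|\le1/\rho$.

**A2.** Given $\mathcal F_t$, the error $\varepsilon_t=Y_t-q_t$ has a density that is bounded and Lipschitz, with nonrandom constants. Its value $h_t$ at zero is positive almost surely.

**A3.** The process $(Y_t,X_t,q_t,h_t)$ is stationary and strongly mixing at a geometric rate. Also, $E|X_t|^\nu<\infty$ for some $\nu>4$, and the spectral density of $X_t$ is bounded away from zero.

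**A4.** $\sqrt T\rho^n\to0$ and $\log n/\log T\to0$.

**Remark 1.** Assumption A1 makes (1) minimal and stable. Assumption A2 allows conditional heteroskedasticity and does not bound $h_t$ away from zero. Assumption A4 covers $n=\lceil10\log_{10}T\rceil$ when $\rho<10^{-1/20}\approx0.891$. We do not assume that $\mathbf D=E(h_t\mathbf Z_t\mathbf Z_t^\top)$ is invertible. Lemma 1 shows that its kernel has dimension $k$.

Two deterministic problems govern the algorithm. The first defines

$$\theta^*=\theta(c^*)=\arg\min_{\theta\in\mathcal M}\ \sum_{j=1}^q\beta_j^2. \tag{3}$$

The polynomial $c^*$ is unique and depends only on $b$ and $k$. The second is the linear program

$$\min_{\theta\in\mathcal M}\ J(\theta\mid\theta^*). \tag{4}$$

Given the coefficients in (1), neither problem involves $\tau$ or the distribution of the data.

We call an estimator $\hat\theta$ *oracle for* $\bar\theta\in\mathcal M$ if $P\{\mathcal A(\hat\theta)=\mathcal A(\bar\theta)\}\to1$ and $\sqrt T(\hat\theta-\bar\theta)$ has a centered, possibly degenerate, normal limit. Whenever we establish this property, the limit is the one given by Lemmas 2 and 3.

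#### 2.3.2 | Oracle Properties and the Selected Model

**Theorem 1.** *(Pilot) Under Assumptions A1–A4, $\hat\theta^{(0)}=\theta^*+O_p(n^{-1/2})$. Moreover, $\theta^*=\theta^0$ if and only if*

$$\sum_{j\ge0}b_jb_{j+i}=0\qquad\text{for }i=1,\dots,k, \tag{5}$$

*where $b_j=0$ for $j>q_0$. Condition (5) fails whenever $k\ge q_0$.*

Along $\mathcal M$, the first-step error acts as a ridge penalty of order $n$ on $\theta_\beta$. The next result shows that a single pass cannot undo its effect.

**Theorem 2.** *(One pass) Suppose that Assumptions A1–A4 hold.*

1. *If (5) holds and $\sqrt{T/n}\ll\lambda_1\ll\sqrt T$, then $\hat\theta^{(1)}$ is oracle for $\theta^0$.*
2. *If (5) fails, then no choice of $\lambda_1$, even a data-dependent one, makes $\hat\theta^{(1)}$ oracle for $\theta^0$.*

Updating the weights can restore an oracle property, but possibly for a different model.

**Theorem 3.** *(Several passes) Suppose that Assumptions A1–A4 hold, and fix $r\ge1$.*

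1. *If $\lambda_1,\dots,\lambda_r\ll n$, then $\hat\theta^{(r)}\to\theta^*$ in probability.*
2. *If $\theta^*$ does not solve (4) and every pass uses cross validation, then $\lambda_r=O_p(\sqrt n)$ and $\hat\theta^{(r)}\to\theta^*$ in probability.*
3. *If (4) has a unique solution $\theta^\dagger$ and $n\ll\lambda_1,\dots,\lambda_r\ll\sqrt T$, then $\hat\theta^{(r)}=\theta^\dagger+O_p(T^{-1/2})$. If also $r\ge2$, then $\hat\theta^{(r)}$ is oracle for $\theta^\dagger$.*

The program (4) has a closed-form solution for the most common specification,

$$q_t=\omega+\alpha X_{t-1}+\beta q_{t-1},\qquad\alpha\ne0,\quad0<\beta<1. \tag{6}$$

The half-life of this recursion is $t_{1/2}=\log(1/2)/\log\beta$. Let $\iota=1$ if the intercept is penalized and $\omega\ne0$, and let $\iota=0$ otherwise. Define

$$\varphi_i=\frac{\beta^{2i}}{1-\beta^{2i}}+\iota\,\frac{(1-\beta)\beta^{k+1+i}}{(1-\beta^{k+1})(1-\beta^{k+2})},\qquad i=1,\dots,k.$$

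**Theorem 4.** *(Half-life law) Suppose that (6) and Assumptions A1–A4 hold, that $k\ge1$, and that no $\varphi_i$ equals one. Let $m$ be the number of indices $i$ with $\varphi_i<1$.*

1. *If $r\ge2$ and $n\ll\lambda_1,\dots,\lambda_r\ll\sqrt T$, then $\hat\theta^{(r)}$ is oracle for the representation*
$$q_t=\omega\sum_{j=0}^m\beta^j+\alpha\sum_{j=0}^m\beta^jX_{t-1-j}+\beta^{m+1}q_{t-m-1}. \tag{7}$$
*When $\iota=0$, one has $m=\max\{0,\ k-\lfloor t_{1/2}/2\rfloor\}$, and therefore*
$$P\{\mathcal A(\hat\theta^{(r)})=\mathcal A(\theta^0)\}\to\begin{cases}1,&t_{1/2}>2k,\\0,&t_{1/2}<2k.\end{cases}$$
2. *If $\lambda_1,\dots,\lambda_r\ll n$, or if every pass uses cross validation, then with probability tending to one $\hat\theta^{(r)}$ retains all of $X_{t-1},\dots,X_{t-k-1}$ and $q_{t-1},\dots,q_{t-k-1}$.*

Thus, when $m\ge1$, the method in part 1 deletes the true quantile lag and replaces it by a longer one. Failure for large $k$ is not special to model (6), nor to these tuning ranges.

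**Theorem 5.** *(Many surplus lags) Suppose that Assumptions A1–A4 hold, fix $r\ge1$, and let $\lambda_1=\dots=\lambda_r$ be any positive, possibly data-dependent, penalty level. There is a constant $C$, depending only on $b$ and $\rho$, such that*

$$|\hat\theta^{(r)}_\beta|\le C\,r!\,(p+q+1)^r\rho^k+o_p(1),$$

*where $|\cdot|$ is the Euclidean norm. Hence, if $(p,q)=(p_0+k,q_0+k)$ and $k$ is large enough, no such penalty level makes $\hat\theta^{(r)}$ consistent for $\theta^0$.*

**Remark 2.** The failure comes from the pilot weights. Suppose that the first pass uses the penalty $\sum_jR^j|\beta_j|$ instead, with $R$ so large that $\delta=|b_{q_0}|R^{q_0}-\sum_{j<q_0}|b_j|R^j>0$. Write $\|f\|_R=\sum_j|f_j|R^j$. The polynomials $b$ and $b_{q_0}z^{q_0}(c-1)$ have no power of $z$ in common, so

$$\|bc\|_R\ge\|b\|_R+\delta\|c-1\|_R.$$

Thus $\theta^0$ uniquely minimizes this penalty on $\mathcal M$. By Lemma 3, if $n\ll\lambda_1,\lambda_2\ll\sqrt T$, the second pass is oracle for $\theta^0$ for every $k$.

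## 3 | Examples

The following calculations evaluate the limits above. No simulation is involved.

**Example 1.** The first simulation example of Cai, Fang, and Tian (2024) has

$$\omega=-0.2,\qquad a(z)=0.2z-0.2z^6,\qquad b(z)=1-\beta z^3,\qquad\beta=0.6.$$

The risk factor is i.i.d. Gaussian and the errors are i.i.d. tick-exponential. We take the two sequences to be independent and penalize the intercept. Both $X_t$ and $q_t$ are functions of finitely many lags of the Gaussian autoregression $b(L)^{-1}X_t$. Hence Assumptions A1–A4 hold with $\rho=0.85$ and $n=\lceil10\log_{10}T\rceil$.

Their settings $(p,q)=(6,10)$ and $(8,8)$ have $k=0$ and $k=2$. Condition (5) holds in both, in the second case because the only quantile lag is the third.

The setting $(10,6)$ has $k=3$, and (5) fails. Here $c^*=1+c_3^*z^3$ with $c_3^*=\beta/(1+\beta^2)$. The objective in (4) is finite only for $c=1+c_3z^3$, where it equals

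$$2+\frac{3|c_3|}{c_3^*}+\frac{|\beta-c_3|}{\beta^2c_3^*}+\frac{|1+c_3|}{1+c_3^*}.$$

This function decreases for $c_3<0$ and increases for $c_3>\beta$. Between these points its slope has the sign of

$$3+\frac{\beta}{1+\beta+\beta^2}-\frac1{\beta^2}.$$

At $\beta=0.6$ this number is $0.53$, so $\theta^\dagger=\theta^0$. The high selection rates they report therefore agree with part 3 of Theorem 3.

At $\beta=0.5$ the number is $-0.71$. In the same tuning range, the probability of correct selection with two or more passes then tends to zero. The selected lags are $X_{t-1},X_{t-4},X_{t-6},X_{t-9}$ and $q_{t-6}$.

**Example 2.** Their empirical study uses $(p,q)=(10,5)$. If the data follow (6), then $k=4$. Table 1 gives the model selected under the conditions of part 1 of Theorem 4.

**TABLE 1** | Limiting selection for model (6) with $(p,q)=(10,5)$ and $\iota=0$. The thresholds are $2^{-1/(2i)}$, $i=1,\dots,4$, rounded.

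| $\beta$ | Lags of $X_t$ | Lag of $q_t$ |
|---|---|---|
| $(0,\ 0.707)$ | 1–5 | 5 |
| $(0.707,\ 0.841)$ | 1–4 | 4 |
| $(0.841,\ 0.891)$ | 1–3 | 3 |
| $(0.891,\ 0.917)$ | 1–2 | 2 |
| $(0.917,\ 1)$ | 1 | 1 (true model) |

With $\iota=1$, the threshold for correct selection lies between $0.90$ and $0.91$.

## 4 | Conclusion

When both order bounds are too large, first-step error fixes the pilot estimator, and the pilot fixes the penalty. The selected CAViaR model can then depend on the bounds, even asymptotically. All members of $\mathcal M$ describe the same conditional quantile, so the failure concerns the selected lags and their coefficients, not the consistency of the fitted quantile.

Our results cover one risk factor, fixed bounds and a fixed number of passes. They do not identify the selected model at ties in (4), or for penalty levels of exact order $n$ or of order at least $\sqrt T$. The error bound for the pilot is only $n^{-1/2}$, so the transitions in Table 1 may be gradual in finite samples.

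## References

Cai, Z., Y. Fang, and D. Tian. 2024. "CAViaR Model Selection via Adaptive Lasso." *Journal of Time Series Analysis*, accepted November 2024.

Candès, E. J., M. B. Wakin, and S. P. Boyd. 2008. "Enhancing Sparsity by Reweighted $\ell_1$ Minimization." *Journal of Fourier Analysis and Applications* 14: 877–905.

Chan, N. H., S. Ling, and C. Y. Yau. 2020. "Lasso-Based Variable Selection of ARMA Models." *Statistica Sinica* 30: 1925–1948.

Chen, K., and K.-S. Chan. 2011. "Subset ARMA Selection via the Adaptive Lasso." *Statistics and Its Interface* 4: 197–206.

Engle, R. F., and S. Manganelli. 2004. "CAViaR: Conditional Autoregressive Value at Risk by Regression Quantiles." *Journal of Business & Economic Statistics* 22: 367–381.

Freedman, D. A. 1975. "On Tail Probabilities for Martingales." *Annals of Probability* 3: 100–118.

Hall, P., and C. C. Heyde. 1980. *Martingale Limit Theory and Its Application*. New York: Academic Press.

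Hannan, E. J., and M. Deistler. 1988. *The Statistical Theory of Linear Systems*. New York: Wiley.

Hannan, E. J., and L. Kavalieris. 1984. "A Method for Autoregressive-Moving Average Estimation." *Biometrika* 71: 273–280.

Hannan, E. J., and J. Rissanen. 1982. "Recursive Estimation of Mixed Autoregressive-Moving Average Order." *Biometrika* 69: 81–94.

Knight, K. 1998. "Limiting Distributions for $L_1$ Regression Estimators Under General Conditions." *Annals of Statistics* 26: 755–770.

Wilms, I., S. Basu, J. Bien, and D. S. Matteson. 2023. "Sparse Identification and Estimation of Large-Scale Vector AutoRegressive Moving Averages." *Journal of the American Statistical Association* 118: 571–582.

Wu, Y., and Y. Liu. 2009. "Variable Selection in Quantile Regression." *Statistica Sinica* 19: 801–817.

Xiao, Z., and R. Koenker. 2009. "Conditional Quantile Estimation for Generalized Autoregressive Conditional Heteroscedasticity Models." *Journal of the American Statistical Association* 104: 1696–1712.

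Zou, H. 2006. "The Adaptive Lasso and Its Oracle Properties." *Journal of the American Statistical Association* 101: 1418–1429.

## Appendix A | Proofs of Main Theorems

Assumptions A1–A4 are in force throughout. The letter $C$ denotes a constant that may change, and "w.h.p." means with probability tending to one. Put

$$x_t=X_t-EX_t,\qquad\psi_t=\tau-1(\varepsilon_t\le0),\qquad\bar h=Eh_t,\qquad\kappa=\tau(1-\tau)/\bar h.$$

Let $\mathcal H$ be the space of processes $u_t=u^{(0)}+\sum_{i\ge1}u^{(i)}x_{t-i}$ with square summable coefficients. Give it the inner product $\langle u,v\rangle=E(h_tu_tv_t)$ and the associated norm $\|\cdot\|$. Random coefficients are held fixed in this expectation. Define $(Su)_t=u_{t-1}$, and let $S^*$ be the adjoint of $S$.

The next three lemmas are proved in Appendix B.

**Lemma 1.**

*(i) The norm $\|u\|$ is equivalent to $(Eu_t^2)^{1/2}$ and to the $\ell^2$ norm of the coefficients. The operator $b(S)$ is invertible.*

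*(ii) $\ker\mathbf D=\mathcal M-\theta^0$. Every nonzero $d\in\ker\mathbf D$ has a nonzero $\beta$-coordinate at a lag greater than $q_0$.*

For $\Delta\in\mathbb R^{p+q+1}$, let $\Delta_\perp$ be its component orthogonal to $\ker\mathbf D$, and set

$$|\Delta|_T^2=T\Delta^\top\mathbf D\Delta+\kappa n|\Delta_\beta|^2.$$

By Lemma 1(ii), uniformly in $\Delta$,

$$|\Delta|_T\asymp\sqrt T|\Delta_\perp|+\sqrt n|\Delta|. \tag{A.1}$$

Below, $I\subseteq\{1,\dots,T\}$ is a nonrandom set with $\pi=|I|/T$ bounded away from zero. The loss summed over $I$ is $\ell_I$, and $\partial$ denotes the subdifferential.

**Lemma 2.** *Fix $\bar\theta=\theta(\bar c)\in\mathcal M$, and let*

$$F(\Delta)=\ell_I(\bar\theta+\Delta)-\ell_I(\bar\theta)-\pi\kappa n\,\bar\theta_\beta^\top\Delta_\beta.$$

*(i) Uniformly over $|\Delta|_T\le n$,*

$$F(\Delta)=\{\pi/2+o_p(1)\}|\Delta|_T^2+O_p(1)(1+|\Delta|_T).$$

*Uniformly over all $\Delta$, w.h.p.,*

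$$F(\Delta)\ge(\pi/4)|\Delta|_T\min(|\Delta|_T,n)-O_p(1).$$

*(ii) Uniformly over $|\Delta|_T\le n$, $g\in\partial\ell_I(\bar\theta+\Delta)$ and $d\in\ker\mathbf D$,*

$$g^\top d=\pi\kappa n\,\bar\theta_\beta^\top d_\beta+O_p(\sqrt n)(1+|\Delta|_T)|d|.$$

*If $\bar\theta=\theta^*$, then (i) and (ii) also hold with the terms containing $\bar\theta_\beta$ deleted.*

*(iii) If $v=O_p(1)$ and $g\in\partial\ell(\bar\theta+v/\sqrt T)$, then*

$$T^{-1/2}g=\mathbf Dv-\zeta_T+o_p(1).$$

*Here, with $\mathbf U=(b\bar c)(S^*)\mathbf Z$ defined coordinatewise,*

$$\zeta_T=T^{-1/2}\sum_{t=1}^T\psi_t\mathbf U_t\ \xrightarrow{\mathcal L}\ N\big(0,\ \tau(1-\tau)E\mathbf U_t\mathbf U_t^\top\big).$$

**Lemma 3.** *Let $\hat w_j$ be random weights that vanish outside $\mathcal P$ and converge in probability to constants $w_j\in[0,\infty]$. Suppose that $\sum_jw_j|\theta_j|$ has a unique minimizer $\bar\theta$ on $\mathcal M$ and is finite there. Write $\mathcal A=\mathcal A(\bar\theta)$. Let $\hat\theta$ minimize $\ell(\theta)+\lambda\sum_j\hat w_j|\theta_j|$, where $n\ll\lambda\ll\sqrt T$.*

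*(i) No nonzero element of $\ker\mathbf D$ is supported in $\mathcal A$, and $\hat\theta=\bar\theta+O_p(T^{-1/2})$.*

*(ii) If also $\lambda\hat w_j\gg\sqrt T$ for all $j\notin\mathcal A$, then $\hat\theta$ is oracle for $\bar\theta$, and*

$$\sqrt T(\hat\theta-\bar\theta)_{\mathcal A}=\mathbf D_{\mathcal{AA}}^{-1}\zeta_{T,\mathcal A}+o_p(1).$$

We also use the optimality condition for such a weighted problem, valid for any $\lambda>0$. There is $g\in\partial\ell(\hat\theta)$ with

$$|g_j|\le\lambda\hat w_j\ \text{ for all }j,\qquad g_j=-\lambda\hat w_j\,\mathrm{sgn}(\hat\theta_j)\ \text{ if }\hat\theta_j\ne0. \tag{A.2}$$

**Proof of Theorem 1.** Since $\ell(\hat\theta^{(0)})\le\ell(\theta^*)$, Lemma 2(i) at $\theta^*$ gives $|\hat\theta^{(0)}-\theta^*|_T=O_p(1)$. The rate follows from (A.1).

At $\theta(c)$, the quantity $1+\sum_j\beta_j^2$ is the sum of squared coefficients of $bc$. It is strictly convex in $(c_1,\dots,c_k)$. Its derivative in $c_i$ at $c=1$ is $2\sum_jb_jb_{j+i}$, which gives (5). For $i=q_0$ the sum equals $b_{q_0}\ne0$. □

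**Proof of Theorem 2.** Write $\mathcal A=\mathcal A(\theta^0)$.

Suppose that (5) holds, so that $\hat\theta^{(0)}=\theta^0+O_p(n^{-1/2})$. The limiting weights are infinite outside $\mathcal A$. By Lemma 1(ii), $\theta^0$ is the only point of $\mathcal M$ with finite limiting penalty. For $j\notin\mathcal A$ we have $\lambda_1/|\hat\theta_j^{(0)}|\gg\sqrt T$. Since $n\ll\sqrt{T/n}$, Lemma 3 proves part 1.

For part 2, we adapt the reasoning of Zou (2006) for the ordinary Lasso. Suppose that (5) fails and that $\hat\theta^{(1)}$ is oracle for $\theta^0$. Put $v=\sqrt T(\hat\theta^{(1)}-\theta^0)$ and take $g$ from (A.2). By Lemma 2(iii) with $\bar c=1$,

$$T^{-1/2}g=\mathbf Dv-\zeta_T+o_p(1). \tag{A.3}$$

The pair $(v,\zeta_T)$ is tight, and both components have centered normal limits. Thus every subsequential weak limit of $T^{-1/2}g_j$ is integrable with mean zero.

For $j\in\mathcal A\cap\mathcal P$, condition (A.2) gives $g_j$ a fixed sign w.h.p. For an unpenalized intercept it gives $g_j=0$. A random variable of one sign with mean zero vanishes, so $g_{\mathcal A}=o_p(\sqrt T)$. Taking $j$ to be the index of $\alpha_{p_0}$, we obtain, w.h.p.,

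$$\lambda_1=|g_j|\,|\hat\theta_j^{(0)}|=o_p(\sqrt T).$$

Now $\deg c^*\ge1$. Let $l$ be the index of $\alpha_{p_0+\deg c^*}$. Then $l\notin\mathcal A$ and $\theta_l^*\ne0$, so (A.2) gives $g_l=o_p(\sqrt T)$.

By Lemma 1(ii), $\mathbf D_{\mathcal{AA}}$ is invertible. We can therefore choose $y$ supported in $\mathcal A\cup\{l\}$ with $y_l=1$ and $(\mathbf Dy)_{\mathcal A}=0$. Since $v$ is supported in $\mathcal A$ w.h.p., (A.3) yields $y^\top\zeta_T=o_p(1)$.

However, $y\notin\ker\mathbf D$ by Lemma 1(ii), and $b(S^*)$ is injective by Lemma 1(i). Hence $y^\top\mathbf U\ne0$, and $y^\top\zeta_T$ has a nondegenerate normal limit. This is a contradiction. □

**Proof of Theorem 3.** *Part 1.* Assume that $\hat\theta^{(r-1)}\to\theta^*$ in probability, which holds for $r=1$ by Theorem 1. Then $J(\theta^*\mid\hat\theta^{(r-1)})=O_p(1)$. Let $\theta^*+\Delta$ minimize $\ell_I+\lambda J(\cdot\mid\hat\theta^{(r-1)})$. Comparison with $\theta^*$ and Lemma 2(i) give

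$$|\Delta|_T\min(|\Delta|_T,n)=O_p(1+\lambda). \tag{A.4}$$

If $\lambda\ll n$, then $|\Delta|_T=o_p(\sqrt n)$, so $\Delta=o_p(1)$ by (A.1). Induction proves part 1.

*Part 2.* Make the same induction hypothesis. At the smallest candidate, (A.4) shows that all $K$ training estimators are within $O_p(1)$ of $\theta^*$ in the norm $|\cdot|_T$. By Lemma 2(i), applied to each fold, their total validation loss is $\ell(\theta^*)+O_p(1)$.

The validation loss at $\lambda_r$ is no larger. By the lower bound in Lemma 2(i), the training estimators at $\lambda_r$ are therefore also within $O_p(1)$ of $\theta^*$ in $|\cdot|_T$. Let $\check\theta$ be one of them.

Choose $\theta'\in\mathcal M$ with $J(\theta'\mid\theta^*)<J(\theta^*\mid\theta^*)$, and put $d=\theta'-\theta^*\in\ker\mathbf D$. Then $d_j=0$ whenever $j\in\mathcal P$ and $\theta_j^*=0$. The derivative of $J(\cdot\mid\hat\theta^{(r-1)})$ at $\check\theta$ in direction $d$ converges in probability to

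$$\sum_{j\in\mathcal P:\ \theta_j^*\ne0}\frac{d_j}{\theta_j^*}\ \le\ J(\theta'\mid\theta^*)-J(\theta^*\mid\theta^*)<0.$$

By Lemma 2(ii) at $\theta^*$, the corresponding derivative of the training loss is $O_p(\sqrt n)$. Optimality of $\check\theta$ forces $\lambda_r=O_p(\sqrt n)$. Now (A.4) for the full sample completes the induction.

*Part 3.* Theorem 1 and Lemma 3(i) give $\hat\theta^{(1)}=\theta^\dagger+O_p(T^{-1/2})$. They also show that $\theta^\dagger$ is the only point of $\mathcal M$ supported in $\mathcal A(\theta^\dagger)$.

Suppose that $\hat\theta^{(r-1)}=\theta^\dagger+O_p(T^{-1/2})$. The limiting penalty in pass $r$ is then finite on $\mathcal M$ only at $\theta^\dagger$. Moreover, $\lambda_r/|\hat\theta_j^{(r-1)}|\gg\sqrt T$ for $j\notin\mathcal A(\theta^\dagger)$. Lemma 3(ii) and induction finish the proof. □

**Proof of Theorem 4.** Write $c_j=\beta^js_j$, with $s_0=1$ and $s_{k+1}=0$, and put $\delta_j=s_{j-1}-s_j$. The coordinates of $\theta(c)$ that can be nonzero are

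$$\alpha_0=\omega\sum_{j=0}^k\beta^js_j,\qquad\alpha_j=\alpha\beta^{j-1}s_{j-1},\qquad\beta_j=\beta^j\delta_j\qquad(1\le j\le k+1).$$

Problem (3) minimizes $\sum_j\beta^{2j}\delta_j^2$ subject to $\sum_j\delta_j=1$. Its solution has $\delta_j^*$ proportional to $\beta^{-2j}$, so

$$\delta_j^*=\frac{(1-\beta^2)\beta^{2(k+1-j)}}{1-\beta^{2k+2}},\qquad s_j^*=\frac{1-\beta^{2(k+1-j)}}{1-\beta^{2k+2}},$$

$$\sigma:=\sum_{j=0}^k\beta^js_j^*=\frac{(1-\beta^{k+1})(1-\beta^{k+2})}{(1-\beta)(1-\beta^{2k+2})}.$$

Put $f_j(y)=|y|/s_j^*+\iota\beta^jy/\sigma$. The objective in (4) satisfies

$$J=\sum_{j=0}^k\frac{|s_j|}{s_j^*}+\frac\iota\sigma\Big|\sum_{j=0}^k\beta^js_j\Big|+\sum_{j=1}^{k+1}\frac{|\delta_j|}{\delta_j^*}\ \ge\ \sum_{j=0}^kf_j(s_j)+\sum_{j=1}^{k+1}\frac{|\delta_j|}{\delta_j^*},$$

with equality if all $s_j\ge0$. Since $\beta^js_j^*\le\sigma$, each $f_j$ is nonnegative. It also vanishes at zero and increases on $[0,\infty)$.

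Replace $s_j$ by $\min_{i\le j}\max(s_i,0)$. This increases no $f_j(s_j)$ and no $|\delta_j|$. If $s$ is not nonincreasing, then $\sum_j|\delta_j|$ falls from above one to one, so $J$ strictly decreases. Every solution of (4) is therefore nonincreasing.

The nonincreasing sequences form a simplex with vertices $s_j=1(j\le l)$, $l=0,\dots,k$, and $J$ is affine on it. Let $J_l$ be the value at vertex $l$. With $i=k+1-l$,

$$J_l-J_{l-1}=\frac1{s_l^*}+\frac{\iota\beta^l}\sigma+\frac1{\delta_{l+1}^*}-\frac1{\delta_l^*}=\frac{1-\beta^{2k+2}}{\beta^{2i}}\,(\varphi_i-1).$$

Since $\varphi_i$ decreases in $i$, these differences are negative for $l\le m$ and positive for $l>m$. Vertex $m$, which is (7), is thus the unique solution of (4). When $\iota=0$, the inequality $\varphi_i<1$ means $\beta^{2i}<1/2$, that is, $2i>t_{1/2}$. Part 1 now follows from part 3 of Theorem 3.

Finally, $\alpha_j^*$ and $\beta_j^*$ are nonzero for all $1\le j\le k+1$. In particular, $\theta^*$ does not solve (4). Part 2 follows from parts 1 and 2 of Theorem 3. □

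**Proof of Theorem 5.** The Taylor coefficients of $1/b$ are $O(\rho^j)$. Let $c$ be its Taylor polynomial of degree $k$. Then the coefficients of $bc-1=b\,(c-1/b)$ have absolute sum at most $C\rho^k$. By (3), $|\theta_\beta^*|\le C\rho^k$.

Write $\bar p=p+q+1$, and let $\lambda$ be the common penalty level. Comparing $\hat\theta^{(i)}$ with $\hat\theta^{(i-1)}$ in (2) gives

$$\ell(\hat\theta^{(i)})+\lambda J(\hat\theta^{(i)}\mid\hat\theta^{(i-1)})\le\ell(\hat\theta^{(i-1)})+\lambda\bar p.$$

By induction, the right side is at most $\min\ell+i\lambda\bar p$. Hence $J(\hat\theta^{(i)}\mid\hat\theta^{(i-1)})\le i\bar p$, and so $|\hat\theta_j^{(i)}|\le i\bar p\,|\hat\theta_j^{(i-1)}|$ for every $j\in\mathcal P$. Iterating over $i\le r$ and applying Theorem 1 proves the bound.

For $(p,q)=(p_0+k,q_0+k)$ and large $k$, the nonrandom term in the bound is smaller than $|\theta_\beta^0|$. This proves inconsistency. □

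## Appendix B | Proofs of Lemmas

We use three standard inequalities. The first two, and the martingale central limit theorem, can be found in Hall and Heyde (1980).

- **Davydov.** If $V$ and $V'$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\mu$, and $1/s+1/s'<1$, then $|\mathrm{Cov}(V,V')|\le C\mu^{1-1/s-1/s'}\|V\|_{L^s}\|V'\|_{L^{s'}}$.
- **Burkholder.** For $s\ge2$, a sum of $l$ martingale differences has $L^s$ norm at most $C_s\sqrt l$ times their largest $L^s$ norm.
- **Freedman (1975).** If martingale differences are bounded in absolute value by $B$, and have sum $M$ and total conditional variance $V$, then $P(|M|\ge x,\ V\le y)\le2\exp\{-x^2/(2y+2Bx)\}$.

**Proof of Lemma 1.** Let $\boldsymbol\Sigma_\infty$ and $\mathbf H_\infty$ be the Gram matrices of $(1,x_{t-1},x_{t-2},\dots)$ under $E(u_tv_t)$ and $\langle u,v\rangle$, respectively. By A3, the spectral density of $X_t$ is bounded above and away from zero. Thus $\boldsymbol\Sigma_\infty$ is bounded and boundedly invertible on $\ell^2$.

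Put $\boldsymbol\Gamma=\mathbf H_\infty-\bar h\boldsymbol\Sigma_\infty$. For $1\le i\le j$,

$$\Gamma_{ij}=E\{(h_t-\bar h)x_{t-i}x_{t-j}\}.$$

One of the two time gaps in this product is at least $j/2$. Davydov's inequality across that gap gives $|\Gamma_{ij}|\le C\exp(-j/C)$, and the same bound holds for $\Gamma_{0j}$. Hence

$$\sum_{i,j}\Gamma_{ij}^2<\infty. \tag{B.1}$$

So $\mathbf H_\infty$ is a compact perturbation of an invertible operator. It is injective because $h_t>0$, and it is therefore invertible by the Fredholm alternative. This proves the equivalence of norms.

Since $S$ preserves $Eu_t^2$, its powers are uniformly bounded. The Taylor series of $1/b$, evaluated at $S$, is then an inverse of $b(S)$.

For (ii), note that $\theta-\theta^0\in\ker\mathbf D$ exactly when $\mathbf Z_t^\top\theta=q_t$ almost surely. This holds on $\mathcal M$. Conversely, suppose that it holds, and put $\tilde a=\sum_{i\ge1}\alpha_iz^i$ and $\tilde b=1-\sum_j\beta_jz^j$. Uniqueness of coefficients in $\mathcal H$ gives $\tilde ba=\tilde ab$. By A1, $\tilde b=bc$ and $\tilde a=ac$ for a polynomial $c$ with $c(0)=1$ and $\deg c\le k$. The intercept must then be $\omega c(1)$. If $c\ne1$, then $\deg(bc)>q_0$. □

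The proof of Lemma 2 needs two auxiliary results and some notation.

Let $\mathcal V_n\subset\mathcal H$ be spanned by $1,X_{t-1},\dots,X_{t-n}$, and let $\Pi$ be the orthogonal projection onto it. With $N=n+q$, let $\mathcal V$ be spanned by

$$1,\ X_{t-1},\dots,X_{t-N},\ q_t,\dots,q_{t-q}.$$

Define $e_t=\sqrt T(\hat q_t-q_t)$. For large $T$, the space $\mathcal V$ contains the coordinates of $\mathbf Z$ and all of $e,Se,\dots,S^qe$.

Let the vector $\mathbf W_t$ list an orthonormal basis of $\mathcal V$, and identify elements of $\mathcal V$ with their coordinates. This vector is $\mathcal F_t$-measurable and has dimension $O(n)$. It depends on the process in A3 only at times $t-N,\dots,t$. By Lemma 1, $\boldsymbol\Sigma=E\mathbf W_t\mathbf W_t^\top$ has bounded operator norm.

For $u\in\mathcal V$, the coefficients beyond lag $N$ solve the difference equation defined by $b$. After a shift of index, they lie in a fixed finite-dimensional space of summable sequences. Thus the coefficients of $u$ have absolute sum at most $C\sqrt n\|u\|$, and $E|\mathbf W_t|^\nu\le Cn^\nu=T^{o(1)}$.

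Davydov's inequality now gives, for any nonrandom matrices $\mathbf A$ of bounded operator norm,

$$\frac1T\sum_{t\in I}h_t\mathbf W_t\mathbf W_t^\top=\pi\,\mathrm{Id}+O_p(T^{-1/2+o(1)}),\qquad\frac1T\sum_{t\in I}\psi_t^2\mathbf W_t^\top\mathbf A\mathbf W_t=\pi\tau(1-\tau)\,\mathrm{tr}(\mathbf A\boldsymbol\Sigma)+o_p(1). \tag{B.2}$$

The first relation holds in operator norm. Finally, define

$$\xi_I=T^{-1/2}\sum_{t\in I}\psi_t\mathbf W_t,\qquad G_I(u)=\sum_{t\in I}\{Q_\tau(\varepsilon_t-u_t/\sqrt T)-Q_\tau(\varepsilon_t)\},\quad u\in\mathcal V.$$

We omit $I$ for the full sample. Note that $\langle\xi_I,u\rangle=T^{-1/2}\sum_{t\in I}\psi_tu_t$ for $u\in\mathcal V$, and that $\|\xi_I\|=O_p(\sqrt n)$.

**Lemma 4.** *Uniformly over $u\in\mathcal V$ with $\|u\|\le T^{1/40}$ and over $\gamma\in\partial G_I(u)$,*

$$G_I(u)=\frac\pi2\|u\|^2-\langle\xi_I,u\rangle+O_p(T^{-1/8}),\qquad\|\gamma-(\pi u-\xi_I)\|=O_p(T^{-1/16}).$$

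**Proof.** We prove the first claim on the ball of radius $2T^{1/40}$. By the identity of Knight (1998),

$$G_I(u)+\langle\xi_I,u\rangle=\sum_{t\in I}f_t(u),\qquad f_t(u)=\int_0^{u_t/\sqrt T}\{1(\varepsilon_t\le s)-1(\varepsilon_t\le0)\}\,ds.$$

We have $0\le f_t(u)\le|u_t|/\sqrt T$. Assumption A2 gives

$$E\{f_t(u)\mid\mathcal F_t\}=\frac{h_tu_t^2}{2T}+O\big(|u_t/\sqrt T|^3\big),\qquad E\{f_t(u)^2\mid\mathcal F_t\}\le C|u_t/\sqrt T|^3.$$

By the moment bound on $\mathbf W_t$, the following event holds w.h.p.:

$$\max_{t\le T}|\mathbf W_t|\le T^{1/4},\qquad\sup_{\|u\|\le2T^{1/40}}\ \sum_{t=1}^T|u_t/\sqrt T|^3\le T^{-2/5}.$$

By (B.2), the conditional means therefore sum to $\pi\|u\|^2/2+O_p(T^{-2/5})$, uniformly on the ball.

Multiply each centered term $f_t(u)-E\{f_t(u)\mid\mathcal F_t\}$ by the predictable indicator $1(|\mathbf W_t|\le T^{1/4})$. On the event above this changes nothing. The resulting martingale differences are bounded by $2T^{-1/5}$, and on that event their total conditional variance is at most $CT^{-2/5}$. By Freedman's inequality, for each $u$, the probability that the event holds and their sum exceeds $T^{-1/8}$ in absolute value is at most $2\exp(-T^{3/40}/C)$.

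The ball has a $T^{-2}$-net with $\exp(T^{o(1)})$ points, and the sum is Lipschitz in $u$ with constant $2T^{3/4}$. A union bound proves the first claim.

For a unit vector $y$ and $s=T^{-1/16}$, convexity gives

$$s\langle\gamma,y\rangle\le G_I(u+sy)-G_I(u)=s\langle\pi u-\xi_I,y\rangle+O_p(T^{-1/8}).$$

Dividing by $s$ and taking the supremum over $y$ proves the second claim. □

**Lemma 5.** *For $1\le i,j\le q$ and each fixed $z\in\mathcal H$,*

$$\langle S^ie,S^je\rangle=\kappa n\,1(i=j)+O_p(\sqrt n),\qquad\langle\xi_I,S^je\rangle=O_p(\sqrt n),$$

$$\langle z,S^je\rangle=T^{-1/2}\sum_{t=1}^T\psi_t(S^{*j}z)_t+o_p(1).$$

**Proof.** *Step 1: replacing $e$ by $\Pi\xi$.* Write $q_\bullet$ for the process $q_t$. The element $e$ minimizes $G$ on the affine space $\mathcal V_n-\sqrt Tq_\bullet$. On this space the quadratic in Lemma 4 equals $\|u-e^0\|^2/2$ plus a constant, where

$$e^0=\Pi\xi-\sqrt T(q_\bullet-\Pi q_\bullet).$$

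Lemma 4 and convexity give $\|e-e^0\|=o_p(1)$. Since $\|q_\bullet-\Pi q_\bullet\|\le C\rho^n$, Assumption A4 yields $\|e-\Pi\xi\|=o_p(1)$. It is therefore enough to prove all three claims with $\Pi\xi$ in place of $e$.

The third claim follows at once, because $\langle z,S^j\Pi\xi\rangle=T^{-1/2}\sum_t\psi_t(\Pi S^{*j}z)_t$ and $\Pi S^{*j}z\to S^{*j}z$ in $\mathcal H$.

*Step 2: concentration.* The other two quantities have the form $\xi_I^\top\mathbf A\xi$, with $I$ the full sample in the first case, and with $\mathbf A$ nonrandom and of bounded operator norm. We show that

$$\xi_I^\top\mathbf A\xi=E(\xi_I^\top\mathbf A\xi)+O_p(\sqrt n). \tag{B.3}$$

The diagonal terms of this double sum over time are handled by (B.2). The other terms form two martingale sums of the type

$$\frac1T\sum_{t\in I_1}\psi_t\mathbf W_t^\top\mathbf A_1\mathbf R_{t-1},\qquad\mathbf R_t=\sum_{s\in I_2,\ s\le t}\psi_s\mathbf W_s.$$

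Here $\mathbf A_1$ is $\mathbf A$ or $\mathbf A^\top$, and each of $I_1,I_2$ is $I$ or the full sample.

Let $l=\lceil\sqrt T\rceil$. The inequalities of Burkholder and Cauchy–Schwarz give

$$E\{\mathbf W_t^\top\mathbf A_1(\mathbf R_{t-1}-\mathbf R_{t-l})\}^2\le T^{1/2+o(1)}.$$

The vectors $\mathbf W_t$ and $\mathbf R_{t-l}$ are separated by $l-N$ periods, and their $\nu$th moments grow at most polynomially in $T$. Davydov's inequality, applied entrywise, gives

$$E(\mathbf W_t^\top\mathbf A_1\mathbf R_{t-l})^2=E(\mathbf R_{t-l}^\top\mathbf A_1^\top\boldsymbol\Sigma\mathbf A_1\mathbf R_{t-l})+o(1)=O(nT),$$

uniformly in $t\le T$. Each martingale sum thus has variance $O(n)$, which proves (B.3).

*Step 3: the means.* Put

$$\mathbf M_t=(1,x_{t-1},\dots,x_{t-n})^\top,\qquad\mathbf H_{ij}=E(h_t\mathbf M_{t-i}\mathbf M_{t-j}^\top),\qquad\boldsymbol\Sigma_{ij}=E(\mathbf M_{t-i}\mathbf M_{t-j}^\top).$$

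In the basis $\mathbf M_t$, the element $\Pi\xi$ has coefficient vector $\mathbf H_{00}^{-1}T^{-1/2}\sum_t\psi_t\mathbf M_t$. Hence

$$E\langle S^i\Pi\xi,S^j\Pi\xi\rangle=\tau(1-\tau)\,\mathrm{tr}(\mathbf H_{00}^{-1}\mathbf H_{ij}\mathbf H_{00}^{-1}\boldsymbol\Sigma_{00}),$$

$$E\langle\xi_I,S^j\Pi\xi\rangle=\pi\tau(1-\tau)\,\mathrm{tr}(\mathbf H_{00}^{-1}\boldsymbol\Sigma_{0j}).$$

All these matrices, and $\boldsymbol\Sigma_{00}^{-1}$, have bounded operator norm. By (B.1), both $\mathbf H_{ij}-\bar h\boldsymbol\Sigma_{ij}$ and $\mathbf H_{00}^{-1}-(\bar h\boldsymbol\Sigma_{00})^{-1}$ have bounded Frobenius norm. Up to errors of order $\sqrt n$, the two means therefore equal

$$\kappa\,\mathrm{tr}(\boldsymbol\Sigma_{00}^{-1}\boldsymbol\Sigma_{0,|i-j|})\qquad\text{and}\qquad\pi\kappa\,\mathrm{tr}(\boldsymbol\Sigma_{00}^{-1}\boldsymbol\Sigma_{0j}).$$

The trace of $\boldsymbol\Sigma_{00}^{-1}\boldsymbol\Sigma_{0j}$ is $n+1$ when $j=0$. For $j\ge1$, the columns of this matrix are the coefficients from regressing the entries of $\mathbf M_{t-j}$ on $\mathbf M_t$. If $1\le s\le n-j$, the entry $x_{t-j-s}$ already occurs in $\mathbf M_t$ in a different position, so the corresponding diagonal element is zero. The other $j+1$ diagonal elements are bounded. The trace is thus $O(1)$, and the lemma follows. □

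**Proof of Lemma 2.** Define

$$\bar u=\sum_{j=1}^q\bar\theta_{\beta,j}S^je,\qquad\Lambda\Delta=\sqrt T\,\hat{\mathbf Z}^\top\Delta=\sqrt T\,\mathbf Z^\top\Delta_\perp+\sum_{j=1}^q\Delta_{\beta,j}S^je.$$

Then

$$\ell_I(\bar\theta+\Delta)-\ell_I(\bar\theta)=G_I(\bar u+\Lambda\Delta)-G_I(\bar u).$$

For each coordinate $z$ of $\mathbf Z$, both $\langle z,S^je\rangle$ and $\langle z,\xi_I\rangle$ are $O_p(1)$. Lemma 5 and (A.1) therefore give, uniformly in $\Delta$,

$$\|\Lambda\Delta\|^2=\{1+O_p(n^{-1/2})\}|\Delta|_T^2,\qquad\langle\pi\bar u-\xi_I,\Lambda\Delta\rangle=\pi\kappa n\,\bar\theta_\beta^\top\Delta_\beta+O_p(1)|\Delta|_T. \tag{B.4}$$

If $|\Delta|_T\le n$, then $\|\bar u+\Lambda\Delta\|=O_p(n)$, so Lemma 4 applies. Together with (B.4), it proves the expansion in (i).

W.h.p., this expansion implies $F(\Delta)\ge\pi|\Delta|_T^2/3-O_p(1)$ on the ball $|\Delta|_T\le n$, and $F\ge\pi n^2/4$ on its boundary. Since $F$ is convex and $F(0)=0$, we get $F(\Delta)\ge\pi n|\Delta|_T/4$ outside the ball. This proves the lower bound.

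For (ii), the chain rule gives $g^\top d=\langle\gamma,\Lambda d\rangle$ for some $\gamma\in\partial G_I(\bar u+\Lambda\Delta)$. By Lemma 4,

$$\gamma=(\pi\bar u-\xi_I)+\pi\Lambda\Delta+o_p(1)$$

in norm. Now use (B.4), the Cauchy–Schwarz inequality, and the bound $|d|_T\le\sqrt{\kappa n}\,|d|$ on $\ker\mathbf D$.

At $\theta^*$, the first-order condition for (3) gives $\theta_\beta^{*\top}d_\beta=0$ for all $d\in\ker\mathbf D$. It follows that

$$n|\theta_\beta^{*\top}\Delta_\beta|\le Cn|\Delta_\perp|=o(1)|\Delta|_T.$$

The terms containing $\theta_\beta^*$ can thus be deleted from (ii) and from the expansion in (i). The convexity argument applies unchanged.

For (iii), we have $T^{-1/2}g=\langle\hat{\mathbf Z},\gamma\rangle$ coordinatewise, where

$$\gamma=\mathbf Z^\top v+\bar u-\xi+o_p(1)$$

in norm. Each coordinate of $\hat{\mathbf Z}-\mathbf Z$ has norm $O_p(\sqrt{n/T})$, and $\|\gamma\|=O_p(\sqrt n)$. We may therefore replace $\hat{\mathbf Z}$ by $\mathbf Z$ at a cost of $o_p(1)$. The last claim of Lemma 5 gives $\langle\mathbf Z,\xi-\bar u\rangle=\zeta_T+o_p(1)$, which proves the representation.

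Finally, $\psi_t\mathbf U_t$ is a stationary, ergodic, square integrable martingale difference sequence. The normal limit follows from the martingale central limit theorem. □

**Proof of Lemma 3.** *Step 1: the minimum is sharp.* The limiting weights are finite on $\mathcal A$. Define

$$\Phi_w(\Delta)=\sum_{j\in\mathcal A}w_j\,\mathrm{sgn}(\bar\theta_j)\Delta_j+\sum_{j\notin\mathcal A}w_j|\Delta_j|.$$

This is a lower bound for the change in the penalty from $\bar\theta$ to $\bar\theta+\Delta$, with equality for small $\Delta$. Uniqueness gives $\Phi_w(d)>0$ for all nonzero $d\in\ker\mathbf D$. Since $\Phi_w$ is odd on vectors supported in $\mathcal A$, no such $d$ is supported there.

Truncate the weights at a level $R>\max_{j\in\mathcal A}w_j$. The continuous functions $\Phi_{w\wedge R}$ increase to $\Phi_w$ as $R\to\infty$. By compactness, one of them is positive on the unit sphere of $\ker\mathbf D$. That function is Lipschitz and positively homogeneous, and $\hat w\wedge R\to w\wedge R$ in probability. Hence, for some $\delta>0$, w.h.p.,

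$$\Phi_{\hat w}(\Delta)\ge\Phi_{\hat w\wedge R}(\Delta)\ge\delta|\Delta|-C|\Delta_\perp|\qquad\text{for all }\Delta. \tag{B.5}$$

*Step 2: the identified directions.* Let $\Delta=\hat\theta-\bar\theta$. Comparing the objective at $\hat\theta$ and $\bar\theta$, and using Lemma 2(i) and (B.5), we obtain

$$0\ge|\Delta|_T-O_p(1)+(\delta\lambda-Cn)|\Delta|-C\lambda|\Delta_\perp|.$$

Since $n\ll\lambda\ll\sqrt T$, (A.1) gives $|\Delta|_T=O_p(1)$. In particular, $\Delta=o_p(1)$ and $\Delta_\perp=O_p(T^{-1/2})$.

*Step 3: the common-factor directions.* Let $\mathcal C$ be the closed cone of vectors $d$ such that $d_j\Delta_j\ge0$ for all $j$, and $d_j=0$ whenever $\Delta_j=0$. W.h.p., $\hat\theta_j$ and $\bar\theta_j$ have the same sign for all $j\in\mathcal A\cap\mathcal P$.

For $d\in\mathcal C\cap\ker\mathbf D$, the derivative of the penalty term at $\hat\theta$ in direction $-d$ is then

$$-\lambda\Phi_{\hat w}(d)\le-\lambda\delta|d|.$$

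By Lemma 2(ii), the corresponding derivative of $\ell$ is $O_p(n)|d|$, uniformly in $d$. Since $\lambda\gg n$, optimality implies $\mathcal C\cap\ker\mathbf D=\{0\}$ w.h.p.

On any closed cone with this property, compactness gives $|d|\le C|d_\perp|$. There are only finitely many possible cones $\mathcal C$, so one constant serves for all of them. As $\Delta\in\mathcal C$, we conclude that $\Delta=O_p(T^{-1/2})$. This proves (i).

*Step 4: sparsity and normality.* Take $g$ from (A.2). By (i) and Lemma 2(iii), $g=O_p(\sqrt T)$. For $j\notin\mathcal A$, the condition $\lambda\hat w_j\gg\sqrt T$ then forces $\hat\theta_j=0$ w.h.p. Consistency gives $\hat\theta_j\ne0$ w.h.p. for $j\in\mathcal A\cap\mathcal P$.

Finally, $g_{\mathcal A}=O_p(\lambda)=o_p(\sqrt T)$, so Lemma 2(iii) yields

$$\mathbf D_{\mathcal{AA}}\sqrt T\,\Delta_{\mathcal A}=\zeta_{T,\mathcal A}+o_p(1).$$

The matrix $\mathbf D_{\mathcal{AA}}$ is invertible by (i), and (ii) follows. □
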